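# Gaussian Approximation for Policy Choice without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments for policy choice are often designed by replacing the data with Gaussian observations. Existing justifications restrict the model. We show that it is enough to restrict the decision. When each of $n$ units has its own unrestricted local parameter, a fully sequential experiment and its Gaussian counterpart can produce the same distributions of the chosen policy if and only if the logarithm of the number of policies is $o(n)$. Outside local neighborhoods, for experiments run in waves with finite menus of designs, we give finite-sample bounds that do not depend on the size of the model. For binary outcomes with a $\beta$-smooth response in $d$ dimensions, the Gaussian experiment bounds regret from below at every $\beta>0$. The bound is attainable in general exactly when $\beta>d/4$, up to an arbitrarily small change in precision. This is half the smoothness required for Le Cam equivalence.

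## 1 Introduction

Choosing an experiment in order to choose a policy is a dynamic program whose state is the entire dataset. Higbee (2026) makes this program tractable by replacing each wave of data with a Gaussian observation. He justifies the replacement with an asymptotic representation theorem for two waves and a finite-dimensional parameter shared by all units. He presents this as a first step toward more flexible settings.

There is an apparent obstacle to the next step. If responses vary freely across units, the data are not asymptotically Gaussian in Le Cam's sense. For response surfaces in $d$ dimensions, this failure already occurs at smoothness $d/2$.

Le Cam equivalence, however, asks for a reproduction of the whole dataset. A decision maker needs only to reproduce her policy. We show that this weaker requirement can be met with no restriction on heterogeneity, and we locate three exact boundaries.

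1. **Policy complexity.** Give every unit its own parameter within $O(n^{-1/2})$ of a reference value, and allow continuous treatments and fully sequential assignment. The Gaussian approximation holds in both directions, uniformly over all $n$ parameters, when the policy set $\Pi$ satisfies $\log|\Pi|=o(n)$. It fails otherwise.

2. **Accuracy of the first wave.** Let a first wave locate the response surface within distance $r$, and hold the numbers of later waves, designs and policies fixed. Gaussian lower bounds on regret are valid as soon as $r\to0$, whatever the sample size. Two-sided approximation holds for every model exactly when $nr^4\to0$.

3. **Smoothness.** For Hölder response surfaces, any polynomial first-wave rate suffices for two-sided approximation when $\beta>d/4$. The threshold cannot be lowered.

The lower bounds in the second result, and both directions of the third, allow an arbitrarily small change in the precision of the Gaussian observations.

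### 1.1 Related Literature

The closest work is Higbee (2026). It builds on the limit experiments of Hirano and Porter (2009, 2025); see also Che and Namkoong (2023) and Adusumilli (2025). Armstrong (2022) and Shen et al. (2026) derive semiparametric efficiency bounds for adaptive experiments. Arguments of this kind work along finite-dimensional submodels. They do not show that every Gaussian procedure can be implemented uniformly over an unrestricted model.

Uniform results come from the theory of asymptotic equivalence (Brown and Low 1996; Nussbaum 1996; Grama and Nussbaum 2002; Reiss 2008). These papers treat nonadaptive samples with smoothness above $d/2$, and they reproduce the entire dataset. We use a sequential version of Torgersen's (1991) deficiency for decision problems with a given number of actions. Our counterexamples adapt ideas of Brown and Zhang (1998) and Efromovich and Samarov (1996).

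The proofs borrow from several sources. Sparsifying a mixed strategy by sampling is due to Althöfer (1994) and Lipton and Young (1994). The Gaussian vector in Lemma 3 resembles the fixed-point walk of Liu, Sah and Sawhney (2022). Lindeberg replacement with a soft maximum is standard (Chatterjee 2006; Chernozhukov, Chetverikov and Kato 2013), and Korada and Montanari (2011) use replacement to prove universality of normalized mutual information. Bounding third derivatives by second derivatives follows Bach (2010). Here that bound is propagated through the Bellman recursion, which makes each replacement error proportional to the value of the observation being replaced.

### 1.2 Outline

Section 2 describes the environment. Section 3 states the representation theorems and shows that they are sharp. Section 4 applies them to constrained policy choice. Proofs are in the appendices.

## 2 Environment and decision problem

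### 2.1 The data-generating process

There are $n$ units with fixed covariates $x_i$. Treatments $z_i$ and outcomes $y_i$ take values in standard Borel spaces. Given its treatment, each outcome is independent of the past.

The decision maker knows a reference density $\hat p_i(y\mid z)$. It may be the density at a reference parameter, or an estimate from an earlier wave on which we condition.

**Assumption 1.** Outcomes have density
$$
p_i(y\mid z)=\hat p_i(y\mid z)\{1+v_i(z)'\psi_i(y,z)\}.
$$
The known function $\psi_i$ takes values in $\mathbb R^\ell$, satisfies $|\psi_i|\le1$, and has mean zero under $\hat p_i(\cdot\mid z)$. The unknown state $v=(v_1,\dots,v_n)$ satisfies $|v_i(z)|\le r\le 1/2$ and belongs to a set $\Theta$ that is totally bounded in the supremum norm.

Total boundedness is required only for each fixed $n$, and no covering number enters our bounds. It is automatic when there are finitely many treatments or when $v_i$ does not depend on $z$.

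For binary outcomes the functional form imposes nothing. If $p$ and $\hat p$ are the true and reference success probabilities, take
$$
\psi=y-\hat p,\qquad v=\frac{p-\hat p}{\hat p(1-\hat p)}. \tag{1}
$$

### 2.2 Designs and policies

The units are divided into $m$ consecutive waves. The case $m=n$ is a fully sequential experiment.

Before wave $j$, the decision maker selects a design $\delta_j$ from a menu $\Delta_j$. The design determines a known, possibly degenerate, distribution for that wave's treatments. After the last wave she selects a policy $\pi$ from a finite set $\Pi$. The available designs and policies may depend on earlier designs, which accommodates budget constraints.

A *procedure* makes these choices from past data and independent randomization. We write
$$
K=\max\{1,\log|\Pi|\}.
$$
A bounded policy vector of fixed dimension, recorded to polynomial precision, has $K=O(\log n)$.

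### 2.3 The Gaussian experiment and expected regret

Call the experiment just described $\mathsf P$. Let $J_i(z)$ be the covariance of $\psi_i$ under $\hat p_i(\cdot\mid z)$. The Gaussian experiment $\mathsf G_\lambda$ has the same units, waves and menus, but replaces $y_i$ by
$$
A_i\sim N\big(\lambda J_i(z_i)v_i(z_i),\ \lambda J_i(z_i)\big).
$$
We write $\mathsf G=\mathsf G_1$. In the binary case, $\mathsf G$ reveals the success probability plus normal noise of variance $\hat p(1-\hat p)$.

Let $\mathcal L_v^\sigma$ be the distribution of the policy chosen by procedure $\sigma$ in state $v$. The error with which $\mathsf F$ reproduces $\mathsf E$ is
$$
\mathcal D(\mathsf E,\mathsf F)=\sup_{\sigma\text{ in }\mathsf E}\ \inf_{\sigma'\text{ in }\mathsf F}\ \sup_{v\in\Theta}\ \mathrm{TV}(\mathcal L_v^\sigma,\mathcal L_v^{\sigma'}).
$$
Let $\overline{\mathcal D}$ be the larger of $\mathcal D(\mathsf P,\mathsf G)$ and $\mathcal D(\mathsf G,\mathsf P)$.

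For any regret function with values in $[0,1]$, optimal regret in $\mathsf F$ is at most optimal regret in $\mathsf E$ plus $\mathcal D(\mathsf E,\mathsf F)$. This holds for minimax regret and for Bayes regret under every prior. The regret function may depend on $n$, so it may be a rescaled and truncated welfare loss.

Thus $\mathcal D(\mathsf P,\mathsf G)\to0$ means that the Gaussian problem provides a lower bound on regret. The condition $\mathcal D(\mathsf G,\mathsf P)\to0$ means that this bound is attainable.

## 3 Asymptotic representation theorems

### 3.1 Sequential experiments with unrestricted heterogeneity

**Assumption 2.** $v_i(z)=h_i/\sqrt n$, where $|h_i|\le B$.

No relation is imposed among $h_1,\dots,h_n$. The treatment acts through $\hat p_i$ and $\psi_i$, which need not be continuous in it.

**Theorem 1 (Sequential representation).** Suppose Assumptions 1 and 2 hold. For any number of waves and any menus,
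$$
\overline{\mathcal D}\le C\,(K/n)^{1/12},
$$
where $C$ depends only on $\ell$ and $B$.

The proof first shows that any prior can be replaced by $M$ draws from it at a cost of order $\sqrt{K/M}$, even after optimizing over all sequential designs. It then shows that, with $M=o(n)$ states, real and Gaussian outcomes can be converted into each other one unit at a time.

Bounded scores and linear densities are not essential.

**Corollary 1.** Let $p(y\mid z,x;\theta)$, $\theta\in\mathbb R^\ell$, be differentiable in quadratic mean at $\theta_0$, uniformly in $(z,x)$. Give unit $i$ the parameter $\theta_0+h_i/\sqrt n$ with $|h_i|\le B$, and define $\mathsf G$ using the Fisher information at $\theta_0$. If $K=o(n)$, then $\overline{\mathcal D}\to0$.

The hypothesis is Assumption 2 of Higbee (2026). Neither stochastic equicontinuity nor convergence of information matrices is needed. By Sauer's lemma, the condition on $K$ covers every class of rules for targeting these units whose VC dimension is $o(n)$.

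### 3.2 Beyond local neighborhoods

In a flexible model, a first wave usually leaves $r$ much larger than $n^{-1/2}$. To cover this case we also count the design choices.

**Assumption 3.** Every menu at wave $j$ has at most $e^{K_j}$ elements, where $K_j\ge1$. Set $K_{m+1}=K$ and $\kappa=\sum_{j=1}^{m+1}\sqrt{K_j}$.

With a fixed number of waves, bounded design and policy vectors of fixed dimension recorded to polynomial precision give $\kappa^2=O(\log n)$.

**Theorem 2 (Representation for arbitrary models).** Suppose Assumptions 1 and 3 hold. There is a constant $C$, depending only on $\ell$, such that:

1. For every $\varepsilon\in(0,1/2]$, $\ \mathcal D(\mathsf P,\mathsf G_{1+\varepsilon})\le C\kappa^2r/\varepsilon$.
2. $\overline{\mathcal D}\le C\kappa r\,(\kappa+n^{1/4})$.

The first bound involves neither the sample size nor the model. Each real observation is worth no more to the decision maker than a slightly more precise Gaussian one, once her choices are smoothed. Replacement errors therefore do not accumulate.

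### 3.3 Smooth response surfaces

The term $n^{1/4}r$ has a simple source. The square of a Gaussian observation is informative about $v_i^2$, while the distribution of a binary observation is linear in $v_i$. Under smoothness, products of neighboring binary observations supply the missing information.

**Assumption 4.** Outcomes are binary, parametrized as in (1), and $(z_i,x_i)\in[0,1]^d$. Let $\mathcal P$ be the functions with values in $[c_0,1-c_0]$ and $\beta$-Hölder norm at most $C_0$, where $0<c_0<1/2<C_0$. The reference $\hat p$ lies in $\mathcal P$. The states are the success probabilities $p\in\mathcal P$ with $\|p-\hat p\|_\infty\le n^{-\gamma}$, for some fixed $\gamma\in(0,1]$.

**Theorem 3 (The threshold $d/4$).** Suppose Assumptions 3 and 4 hold with $\kappa=n^{o(1)}$. Fix $\varepsilon\in(0,1/2]$. Uniformly over covariates, menus and references:

1. For every $\beta>0$, $\ \mathcal D(\mathsf P,\mathsf G_{1+\varepsilon})\to0$.
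2. If $\beta>d/4$, then $\mathcal D(\mathsf G_{1-\varepsilon},\mathsf P)\to0$.

The designs need not have densities or satisfy overlap. In particular, they may concentrate on a few extreme doses.

### 3.4 Necessity

Consider one wave with no choice of treatment. Let $y_i\in\{-1,1\}$ have mean $v_i$, so that $A_i\sim N(\lambda v_i,\lambda)$. Let $\xi$ be standard normal, with distribution function $\Phi$.

**Theorem 4 (Sharpness).** Suppose $\Theta$ contains $0$ and $\{-\rho,\rho\}^n$, where $\rho\to0$.

1. If $|\Pi|\ge2^k$, $k\le n$ and $k\rho^2\to c>0$, then
$$
\liminf\mathcal D(\mathsf P,\mathsf G_\lambda)\ge\Phi(\sqrt c)-\Phi(\sqrt{\lambda c}\,E|\xi|).
$$
This is positive for $\lambda\le3/2$.

2. If $|\Pi|\ge2$ and $n\rho^4\to c>0$, then
$$
\liminf\mathcal D(\mathsf G_\lambda,\mathsf P)\ge\Phi(\lambda\sqrt{c/8})-1/2>0.
$$

Item 1 shows that $K=o(n)$ is necessary in Theorem 1. Item 2 shows that $nr^4\to0$ is necessary in Theorem 2.

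With covariates on a grid, disjoint bumps realize every sign pattern in a Hölder ball with $\rho$ of order $n^{-\beta/d}$. For $\gamma\le1/4$, item 2 therefore rules out the second conclusion of Theorem 3 when $\beta\le d/4$. Item 1 rules out reproducing the entire dataset when $\beta\le d/2$.

The results have two limitations. The matching procedures are obtained from a minimax theorem and need not be the original rule applied to scores. Also, we do not know whether Assumption 3 can be replaced by $Kr^2\to0$ for sequential experiments with a fixed number of treatments outside local neighborhoods.

## 4 Application to constrained policy choice

In Higbee's limit problem, the decision maker selects $c$ in a closed convex cone $\mathcal G\subset\mathbb R^k$ to minimize the expectation of
$$
c'b+\tfrac12c'\bar Hc, \tag{2}
$$
where $b$ contains the marginal effects of the policy. We take $\bar H$ positive definite. To allow heterogeneous effects, let $b=n^{-1}\sum_iB_ih_i$ for uniformly bounded matrices $B_i$.

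**Corollary 2.** In the model of Corollary 1, replace the bound on $h_i$ by any sequence of priors under which the variables $|h_i|^2$ are uniformly integrable. The smallest expected values of (2) in $\mathsf P$ and in $\mathsf G$, over all procedures, differ by $o(1)$.

For example, let $(h_1,\dots,h_n)$ be jointly Gaussian with bounded means and variances and arbitrary correlations. In $\mathsf G$, the value of a last-wave assignment is
$$
E\min_{c\in\mathcal G}\Big\{c'(\hat b+\Sigma^{1/2}\xi)+\tfrac12c'\bar Hc\Big\},\qquad \xi\sim N(0,I).
$$
Here $\hat b$ is the current posterior mean, and $\Sigma$ is the reduction in the posterior covariance of $b$ produced by the assignment. This is Higbee's program with a random-effects covariance matrix. Its optimized value remains the sharp benchmark for the real experiment when every household has its own parameter.

## References

Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. *Econometrica*.

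Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*.

Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. Working paper.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*.

Brown, L. and M. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*.

Brown, L. and C.-H. Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*.

Che, E. and H. Namkoong (2023). Adaptive experimentation at scale. arXiv:2303.11582.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*.

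Efromovich, S. and A. Samarov (1996). Asymptotic equivalence of nonparametric regression and white noise model has its limits. *Statistics & Probability Letters*.

Grama, I. and M. Nussbaum (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*. arXiv:2412.14800.

Higbee, S. (2026). Experimental design for policy choice. arXiv:2609.10971.

Hirano, K. and J. Porter (2009). Asymptotics for statistical treatment rules. *Econometrica*.

Hirano, K. and J. Porter (2025). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Korada, S. and A. Montanari (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*.

Lipton, R. and N. Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. *STOC*.

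Liu, Y., A. Sah and M. Sawhney (2022). A Gaussian fixed point random walk. *ITCS*.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*.

Reiss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics*.

Shen, Z., H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

## Appendix A. Proof of Theorem 1

For a finitely supported prior $q$ and a payoff $u:\Pi\times\Theta\to[0,1]$, let $V_{\mathsf E}(q)$ be the supremum of expected payoff over procedures in $\mathsf E$.

**Lemma 1.** If $V_{\mathsf E}(q)\le V_{\mathsf F}(q)+\eta$ for every $q$ and $u$, then $\mathcal D(\mathsf E,\mathsf F)\le\eta$.

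*Proof.* Fix a procedure $\sigma$ in $\mathsf E$ and a finite set $\Theta_0\subset\Theta$. Procedures can be mixed, so the arrays $(\mathcal L_v^{\sigma'})_{v\in\Theta_0}$ attainable in $\mathsf F$ have a compact convex closure. Moreover,
$$
\max_{v\in\Theta_0}\mathrm{TV}(\mathcal L_v^\sigma,\mathcal L_v^{\sigma'})
=\max_{q,w}\sum_{v,\pi}w(\pi,v)\{\mathcal L_v^\sigma(\pi)-\mathcal L_v^{\sigma'}(\pi)\},
$$
where $q$ ranges over priors on $\Theta_0$ and $0\le w(\pi,v)\le q(v)$. This set is also compact and convex. The minimax theorem and the hypothesis show that the infimum over $\sigma'$ is at most $\eta$.

For fixed $n$, the maps $v\mapsto\mathcal L_v^\sigma$ are Lipschitz from the supremum norm to total variation, uniformly over procedures in either experiment. Let $\Theta_0$ run through finer and finer nets. ∎

In the rest of this appendix, constants depend only on $\ell$ and $B$. We may assume that $n$ exceeds such a constant and that $K\le n$.

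**Lemma 2.** Let $\hat q$ be the empirical distribution of $M$ independent draws $v^1,\dots,v^M$ from $q$. For $\mathsf E\in\{\mathsf P,\mathsf G\}$,
$$
V_{\mathsf E}(q)\le E\,V_{\mathsf E}(\hat q)\le V_{\mathsf E}(q)+C\sqrt{K/M}.
$$

*Proof.* The first inequality follows by holding the procedure fixed. For the second, we construct independent signals $X_1,\dots,X_n$ from which every procedure can be simulated.

For $\mathsf G$, take $X_i\sim N(v_i,I)$. Since $J=J_i(z)\preceq I$, adding independent $N(0,J-J^2)$ noise to $JX_i$ produces $A_i$ at any requested treatment.

For $\mathsf P$, let $X_i=\pm e_k$ with probabilities $(1\pm\ell v_{ik})/(2\ell)$, where $e_1,\dots,e_\ell$ are the coordinate vectors. Then $EX_i=v_i$. A draw from $\hat p_i(y\mid z)\{1+X_i'\psi_i(y,z)\}$ has the required distribution.

Let $Z_j$ be the likelihood ratio of these signals under $v^j$ relative to $v=0$. In both cases $E_0Z_j^2\le e^{\ell B^2}$. With independent random signs $\omega_j$, symmetrization gives
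$$
\begin{aligned}
E\,V_{\mathsf E}(\hat q)-V_{\mathsf E}(q)
&\le\frac2M\,E\,E_0\max_{\pi\in\Pi}\sum_{j=1}^M\omega_ju(\pi,v^j)Z_j\\
&\le\frac{2\sqrt{2K}}M\,E\,E_0\Big(\sum_jZ_j^2\Big)^{1/2}\le C\sqrt{K/M}.
\end{aligned}
$$
The second step is the maximal inequality for sub-Gaussian variables. ∎

**Lemma 3.** If $q$ has at most $M\le n$ support points, then $|V_{\mathsf P}(q)-V_{\mathsf G}(q)|\le C(M/n)^{1/10}$.

*Proof.* First replace the real density by the density proportional to $\hat p_ie^{v_i'\psi_i}$. The log ratio is uniformly $O(|v_i|^2)$, so the Kullback–Leibler divergence is $O(n^{-2})$ per unit. By the chain rule and Pinsker's inequality, values change by $O(n^{-1/2})$.

At each treatment, both experiments are now exponential families in $v_i$. Their sufficient statistics, $\psi_i$ and $A_i$, have mean zero and covariance $J_i(z)$ under $v=0$. Choose either experiment as the source and the other as the target, and call the statistics $\zeta$ and $\tilde\zeta$. We convert source outcomes into target outcomes in order and feed them to a target procedure. This preserves the waves and all constraints.

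*An auxiliary vector.* Let $h^1,\dots,h^M$ be the support points, and set $N=(n/M)^{4/5}$. Define
$$
U_i=\frac{[h_i^1,\dots,h_i^M]}{B\sqrt M},\qquad
\Psi_i=\big[U_i,\ (I-U_iU_i')^{1/2}\big].
$$
Then $\Psi_i\Psi_i'=I$. In state $j$, put $\vartheta=B\sqrt{NM/n}\,e_j\in\mathbb R^{M+\ell}$. It satisfies $\Psi_i\vartheta=t$, where $t=\sqrt N v_i$ and $|t|\le Bn^{-1/10}$.

We first describe an ideal converter, which may use the state. It maintains a vector $G$ whose law, given the target history, is $N(\vartheta,I)$.

*One step.* At unit $i$, form $X=\Psi_iG$ and $S=X+\zeta/\sqrt N$. The statistic $S$ is sufficient for $(X,\zeta)$ and has density
$$
f_t(s)=f(s)e^{t's-\Lambda_f(t)}.
$$
Define $g_t$, $g$ and $\Lambda_g$ in the same way, with $\tilde\zeta$ in place of $\zeta$.

The first two moments of $\zeta$ and $\tilde\zeta$ agree. Taylor expansion of the normal density in $L^1$, and of the cumulant generating functions, gives
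$$
\int|f-g|\le CN^{-3/2},\qquad
|\Lambda_f(t)-\Lambda_g(t)|\le CN^{-3/2}|t|^3. \tag{3}
$$
Set $\underline f=(1-N^{-3/2})\min(f,g)$ and
$$
w_t(s)=g_t(s)-\underline f(s)e^{t's-\Lambda_f(t)}.
$$
We have $N^{-3/2}g\le w_0\le g$ and $\int w_0\le CN^{-3/2}$. By (3),
$$
w_t=e^{t's-\Lambda_g}\{w_0+\underline f(1-e^{\Lambda_g-\Lambda_f})\}=w_0e^{\chi},
\qquad |\chi(s)|\le C|t|(1+|s|).
$$
In particular, $w_t$ is positive.

Keep $\tilde S=S$ with probability $\underline f(S)/f(S)$. Otherwise draw $\tilde S$ from $\bar w_t=w_t/\int w_t$. A redraw occurs with probability $\int w_t$, and $\tilde S$ has density exactly $g_t$.

Next, draw a standard normal vector $\tilde X$ and a target outcome from their product law under $v=0$, conditioned on $\tilde X+\tilde\zeta/\sqrt N=\tilde S$. By sufficiency, $\tilde X\sim N(t,I)$, the outcome has the correct target law, and the two are independent.

Finally, replace $G$ by $G+\Psi_i'(\tilde X-X)$. The component $(I-\Psi_i'\Psi_i)G$ was independent of everything used in this step. Hence the updated vector is again $N(\vartheta,I)$ given the target history. By induction, the ideal converter is exact.

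*Removing the state.* The ideal converter uses the state only to initialize $G$ and to redraw from $\bar w_t$. The feasible converter uses $N(0,I)$ and $\bar w_0$ instead.

The initialization costs $|\vartheta|^2/2\le CNM/n$ in divergence. The expected cost of each step, under the ideal law, is
$$
\begin{aligned}
\Big(\int w_t\Big)\mathrm{KL}(\bar w_t\|\bar w_0)
&\le\int w_0(\chi e^\chi-e^\chi+1)\le\int w_0\chi^2e^{|\chi|}\\
&\le C|t|^2\Big(\int w_0\Big)^{5/6}\le CN^{-1/4}/n.
\end{aligned}
$$
The third inequality uses Hölder's inequality, $w_0\le g$, and the uniformly sub-Gaussian tails of $g$.

By the chain rule, the divergence between the ideal and feasible trajectories is at most $C(NM/n+N^{-1/4})\le C(M/n)^{1/5}$. Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 3 to $\hat q$, and Lemma 2 in both experiments. This gives
$$
|V_{\mathsf P}(q)-V_{\mathsf G}(q)|\le C\{\sqrt{K/M}+(M/n)^{1/10}\}.
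$$
Take $M=\lceil K^{5/6}n^{1/6}\rceil$ and apply Lemma 1. ∎

## Appendix B. Proof of Theorem 2

Fix a finitely supported prior and a payoff. Vectors indexed by the support are multiplied coordinatewise. For positive weights $\mu$, write $|\mu|=\sum_v\mu_v$. Write $\operatorname{osc}g=\max g-\min g$.

Call a function $f$ of the weights *$\Gamma$-regular* if the following hold:

- It is convex, homogeneous of degree one and three times continuously differentiable.
- Its partial derivatives lie in $[-1,1]$.
- Whenever $|\mu|=1$ and $\sum\mu_vg_v=0$, the function $\phi(s)=f(\mu(1+sg))$ satisfies
$$
\phi''(0)\le\Gamma\sum_v\mu_vg_v^2,\qquad
|\phi'''(0)|\le\Gamma(\operatorname{osc}g)\,\phi''(0).
$$

For general $g$, let $\bar g$ be its $\mu$-weighted mean, and let $\phi_0$ correspond to $g-\bar g$. Homogeneity gives $\phi(s)=(1+s\bar g)\phi_0(s/(1+s\bar g))$. Therefore, for all $\mu$ and $g$,
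$$
\phi''(0)\le\Gamma\sum_v\mu_vg_v^2,\qquad
|\phi'''(0)|\le(\Gamma\operatorname{osc}g+3|\bar g|)\,\phi''(0). \tag{4}
$$
We denote the positive semidefinite quadratic form $\phi''(0)$ by $H[g]$, and its bilinear form by $H[g,\tilde g]$.

For a likelihood ratio vector $Z$, define
$$
\mathcal B(Z)=f(\mu Z)-f(\mu)-\nabla f(\mu)'\{\mu(Z-1)\}.
$$
Expectations below are under $v=0$. Since $EZ=1$, we have $E\mathcal B(Z)=Ef(\mu Z)-f(\mu)$.

**Lemma 4.** Fix $\eta\in(0,1]$ and set $\Gamma=9\kappa^2/\eta$. Suppose that, for every realization of its treatments, wave $j$ can be partitioned into groups $I$ such that
$$
E\mathcal B(Z_I^{\mathsf E})\le E\mathcal B(Z_I^{\mathsf F})+e_I
$$
for every $\Gamma$-regular $f$ and every $\mu$ with $|\mu|=1$. Here $Z_I$ is the likelihood ratio of the group's outcomes. If $\sum_Ie_I\le\bar e_j$, then
$$
\mathcal D(\mathsf E,\mathsf F)\le\eta+\sum_j\bar e_j.
$$

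*Proof.* Backward induction for the Bayes value starts from the linear functions $\sum_v\mu_vu(\pi,v)$. It then alternates maximization over a menu with the operation $f\mapsto Ef(\mu Z)$ for a whole wave. The functions may also be indexed by earlier designs.

At stage $j$, replace the maximum over options $a$ by
$$
f(\mu)=\frac{|\mu|}{\tau_j}\log\Big(\operatorname{average}_a e^{\tau_jf_a(\mu)/|\mu|}\Big),
\qquad \tau_j=\frac{\kappa\sqrt{K_j}}{\eta}\ge1. \tag{5}
$$
This lowers the initial value by an amount between $0$ and $\sum_jK_j/\tau_j=\eta$. We claim that all the resulting continuation values are $\Gamma$-regular.

Expression (5) is the maximum, over probability vectors $w$, of
$$
\sum_aw_af_a(\mu)-|\mu|\,\mathrm{KL}(w\|\text{uniform})/\tau_j.
$$
It is thus convex and homogeneous. Its partial derivatives are averages of those of the $f_a$, minus a number in $[0,K_j/\tau_j]$. An expectation step also averages partial derivatives, because $EZ=1$. All partial derivatives therefore stay in $[-\eta,1]$.

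For $|\mu|=1$ and a centered direction $g$, differentiation of (5) at $s=0$ gives
$$
\begin{aligned}
\phi''&=E_w\phi_a''+\tau_j\operatorname{Var}_w(\phi_a'),\\
\phi'''&=E_w\phi_a'''+3\tau_j\operatorname{Cov}_w(\phi_a',\phi_a'')
+\tau_j^2E_w(\phi_a'-E_w\phi_a')^3,
\end{aligned}
$$
where $w$ is the maximizer. We have $\phi_a''\ge0$. Also $|\phi_a'|\le\sum\mu_v|g_v|$, which is at most both $\operatorname{osc}g$ and $(\sum\mu_vg_v^2)^{1/2}$. It follows that (5) raises the regularity constant by at most $6\tau_j$.

An expectation step raises it by at most $3$. To see this, apply (4) at $\mu Z$ and note that $|\bar g|\le\operatorname{osc}g$. The same bounds justify differentiation under the expectation. Since $\sum_j(6\tau_j+3)\le\Gamma$, the claim follows.

Now take the smoothed continuation value of $\mathsf F$ after wave $j$. Replace the groups of that wave one at a time, conditioning on the treatments and on the other groups' outcomes. By homogeneity and $EZ=1$, its expectation under $\mathsf E$ exceeds that under $\mathsf F$ by at most $\bar e_j|\mu|$.

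Both Bellman operations are monotone and commute with adding multiples of $|\mu|$. Backward induction yields $V_{\mathsf E}\le V_{\mathsf F}+\eta+\sum_j\bar e_j$. Apply Lemma 1. ∎

**Lemma 5.** If $f$ is $\Gamma$-regular with $\Gamma\ge9$, then
$$
\tfrac12H[Z-1]e^{-3\Gamma\|\log Z\|_\infty}
\le\mathcal B(Z)\le
\tfrac12H[Z-1]e^{3\Gamma\|\log Z\|_\infty}.
$$

*Proof.* Put $g=Z-1$ and $g_s=g/(1+sg)$. Applying (4) at $\mu(1+sg)$ gives
$$
|\phi'''(s)|\le(\Gamma+3)(|\max g_s|+|\min g_s|)\,\phi''(s).
$$
The maximum and minimum are attained at states that do not depend on $s$. The integral over $[0,1]$ of each absolute value is therefore at most $\|\log Z\|_\infty$. Use Grönwall's inequality in both directions and $\mathcal B(Z)=\int_0^1(1-s)\phi''(s)\,ds$. ∎

*Proof of Theorem 2.* Use groups of one unit. Fix its treatment, and let $a=J_i(z)^{1/2}v_i(z)$, regarded as a function of the state. Then $|a|\le r$. Put $T=\sum_{k=1}^\ell H[a_k]$, and suppose $\Gamma r\le1$.

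For a real outcome, $EH[Z-1]=T$ and $\|\log Z\|_\infty\le2r$. Lemma 5 gives
$$
\tfrac12Te^{-6\Gamma r}\le E\mathcal B(Z^{\mathsf P})\le\tfrac12Te^{6\Gamma r}. \tag{6}
$$

For a Gaussian outcome with $\lambda\in[1/2,2]$,
$$
Z=\exp(\sqrt\lambda\,a'\xi-\lambda|a|^2/2),\qquad \xi\sim N(0,I_\ell).
$$
The exponential factor in Lemma 5 is at most $W=\exp\{6\Gamma r(1+|\xi|)\}$. As a function of $\xi$, $H[a'\xi]$ is a nonnegative quadratic form with trace $T$. Hence
$$
E\{H[a'\xi]\,W\}\le T(1+C\Gamma r).
$$
Since $E[(Z-1)\xi]=\sqrt\lambda\,a$, the Cauchy–Schwarz inequality gives
$$
\lambda T^2=\big(EH[Z-1,a'\xi]\big)^2\le E\{H[Z-1]/W\}\;T(1+C\Gamma r).
$$
Consequently,
$$
E\mathcal B(Z^{\mathsf G_\lambda})\ge\frac{\lambda T}{2(1+C\Gamma r)}. \tag{7}
$$

Choose $\eta$ so that $\Gamma r=c\varepsilon$, for a sufficiently small constant $c$. If $\eta>1$, the bounds we are proving are trivial. Otherwise (6) and (7) verify the hypothesis of Lemma 4 for $(\mathsf P,\mathsf G_{1+\varepsilon})$ with $e_I=0$. This proves item 1.

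For the reverse comparison, write $Z-1=\sqrt\lambda\,a'\xi+R$. We have $E[R\xi]=0$ and $\|R\|_\infty\le Cr^2(1+|\xi|)^2e^{2r|\xi|}$. By (4), $E\{H[R]\,W\}\le C\Gamma r^4$. Thus
$$
\begin{aligned}
E\{H[Z-1]\,W\}
&\le\lambda T+EH[R]+2E\{(\lambda H[a'\xi]+H[R])(W-1)\}\\
&\le\lambda T(1+C\Gamma r)+C\Gamma r^4.
\end{aligned}
$$
Together with (6) and Lemmas 4 and 5, this gives
$$
\mathcal D(\mathsf G_{1-\varepsilon},\mathsf P)\le C(\kappa^2r/\varepsilon+\varepsilon nr^3).
$$

It remains to remove the change in precision. In $\mathsf G_{1\pm\varepsilon}$, divide $A_i$ by $\sqrt{1\pm\varepsilon}$. Its divergence from the observation in $\mathsf G$ is at most $\varepsilon^2r^2/2$. Under any procedure, the total variation error is therefore at most $\varepsilon\sqrt n\,r$.

Item 2 is trivial if $nr^4>1$. Otherwise $nr^3\le\sqrt n\,r$, so
$$
\overline{\mathcal D}\le C(\kappa^2r/\varepsilon+\varepsilon\sqrt n\,r).
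$$
Take $\varepsilon=\min\{1/2,\kappa n^{-1/4}\}$. ∎

## Appendix C. Proof of Theorem 3

Item 1 follows from Theorem 2 with $r=Cn^{-\gamma}$. We prove item 2. Constants may now depend on $\beta,d,c_0,C_0,\gamma$ and $\varepsilon$.

The function $a=(p-\hat p)/\sqrt{\hat p(1-\hat p)}$ has bounded $\beta$-Hölder norm and supremum norm at most $Cn^{-\gamma}$. For a group $I$, let $a_I$ be the vector of its values at the group's points.

**Lemma 6.** Let $\beta>d/4$ and fix $\alpha\in(0,1)$. Any collection of at most $n$ points can be partitioned into groups of size $O(\log n)$, with orthogonal projections $P_I$ on $\mathbb R^I$, such that
$$
\max_i(P_I)_{ii}\le\alpha,\qquad
\sum_I\sup_{v\in\Theta}|P_I^\perp a_I|^4=O(n^{-c})
$$
for some $c>0$. The groups and projections depend only on the points.

*Proof.* Set $b=\lceil C_1\log n\rceil$, with $C_1$ sufficiently large depending on $\alpha$. Consider $b$ points in a dyadic cube of volume $1/N$, where $N\le2^dn$, and put $\rho=N^{-\beta/d}$. Taylor expansion gives
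$$
a_i=\varphi_i'\theta+O(\rho).
$$
Here $\varphi_i$ is a bounded, known vector of monomials of fixed dimension, and $|\theta|\le C$.

Let $\Sigma=\rho^2I+\sum_i\varphi_i\varphi_i'$. Repeatedly remove a point with $\varphi_i'\Sigma^{-1}\varphi_i>\alpha/2$, updating $\Sigma$ each time. Each removal multiplies $\det\Sigma$ by at most $1-\alpha/2$. The eigenvalues stay between $\rho^2$ and $Cb$, so there are at most $C\alpha^{-1}\log(Cb/\rho^2)<b$ removals. The survivors form a group, and the removed points return to the pool.

Let $F$ have the surviving $\varphi_i'$ as its rows, and put $Q=F\Sigma^{-1}F'$. Then $0\preceq Q\preceq I$. Let $P$ project onto the eigenspaces of $Q$ with eigenvalue at least $1/2$. Since $P\preceq2Q$, its diagonal entries are at most $\alpha$. Also,
$$
|P^\perp a_I|^2\le2a_I'(I-Q)a_I
=2\min_\theta\{|a_I-F\theta|^2+\rho^2|\theta|^2\}\le Cb\rho^2.
$$

Start with the dyadic partition having $N\in[n,2^dn)$ cubes. Extract groups until every cube has fewer than $b$ unassigned points. Then move to the next coarser partition and repeat. Stop after the partition with $N_0\in[n^\gamma,2^dn^\gamma)$ cubes.

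At level $N$ there are at most $2^dbN$ available points. The groups formed there contribute at most $Cb^3N^{1-4\beta/d}$. Since $\beta>d/4$, these contributions sum to at most $Cb^3N_0^{1-4\beta/d}$.

Make each remaining point a group, with $P=0$. These groups contribute at most $CbN_0n^{-4\gamma}$. ∎

*Proof of Theorem 3, item 2.* Fix $\eta\in(0,1]$, so that $\Gamma=n^{o(1)}$. Fix an integer $D>3/\gamma$, and apply Lemma 6 to each wave with $\alpha=\varepsilon/(8D^2)$. Consider one group and drop the index $I$. For large $n$, $|a|^2\le n^{-\gamma}$ in every state.

For a vector-valued function $F$ of the state, define $\|F\|_H^2=\sum_kH[F_k]$. This is a Hilbert seminorm. For any matrix $L$ that does not depend on the state,
$$
\|LF\|_H\le\|L\|\,\|F\|_H,\qquad \|F\|_H^2\le\Gamma\max_v|F(v)|^2. \tag{8}
$$
The second inequality follows from (4).

Let $O_k$ project $k$-tensors onto the coordinates whose indices are all distinct. At two states with vectors $a$ and $\tilde a$, the expected product of the likelihood ratios is $\prod_i(1+a_i\tilde a_i)$ in $\mathsf P$ and $e^{\lambda a'\tilde a}$ in $\mathsf G_\lambda$. Expanding these expressions gives
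$$
\begin{aligned}
S_P&:=EH[Z^{\mathsf P}-1]=\sum_{k\ge1}\frac{\|O_ka^{\otimes k}\|_H^2}{k!},\\
S_G&:=EH[Z^{\mathsf G_{1-\varepsilon}}-1]=\sum_{k\ge1}\frac{(1-\varepsilon)^k\|a^{\otimes k}\|_H^2}{k!}.
\end{aligned}
$$

Decompose each tensor factor using $P$ and $P^\perp$. Let $T_k$ project onto the components with at most one factor in the range of $P^\perp$. With $e=\sup_v|P^\perp a|^4$, we have
$$
|(I-T_k)a^{\otimes k}|^2\le k^2e. \tag{9}
$$

A matrix $X$ with $PX=X$ satisfies $X_{ii}^2\le P_{ii}|X_{\cdot i}|^2$. Its diagonal therefore has norm at most $\sqrt\alpha$ times its Frobenius norm. Given two tensor positions, any tensor in the range of $T_k$ is the sum of two orthogonal pieces, each fixed by $P$ in one of those positions. Its coordinates with equal indices in the two positions thus have relative norm at most $2\sqrt\alpha$. Summing over pairs of positions gives
$$
\|(I-O_k)T_k\|^2\le2k^2\alpha. \tag{10}
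$$

Equations (8)–(10) imply
$$
\|O_ka^{\otimes k}\|_H^2\ge(1-4k^2\alpha)\|a^{\otimes k}\|_H^2-2\Gamma k^2e.
$$
By (8), the terms of $S_G$ with $k>D$ sum to $O(n^{-2})$. Hence
$$
S_G\le\frac{1-\varepsilon}{1-\varepsilon/2}\,S_P+C\Gamma e+O(n^{-2}). \tag{11}
$$

The group has $O(\log n)$ units, so $\Gamma\|\log Z^{\mathsf P}\|_\infty=o(1)$. The same holds for the Gaussian likelihood ratio on the event $|\xi|\le\log n$. The complement has probability at most $e^{-c\log^2n}$. By (4) and the Cauchy–Schwarz inequality, it contributes $O(n^{-2})$ to the upper bound in Lemma 5. Therefore
$$
E\mathcal B(Z^{\mathsf P})\ge(1-o(1))\frac{S_P}2,\qquad
E\mathcal B(Z^{\mathsf G_{1-\varepsilon}})\le(1+o(1))\frac{S_G}2+O(n^{-2}).
$$

The coefficient of $S_P$ in (11) is a constant less than one. For large $n$, Lemma 4 thus applies with $e_I=C\Gamma e+O(n^{-2})$. Since $m\le\kappa$, Lemma 6 gives
$$
\mathcal D(\mathsf G_{1-\varepsilon},\mathsf P)\le\eta+O(\kappa\Gamma n^{-c}+n^{-1})=\eta+o(1).
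$$
Let $\eta\downarrow0$. ∎

## Appendix D. Proofs of Theorem 4 and the corollaries

*Proof of Theorem 4.* Let $v_i=\rho\omega_i$, with independent uniform signs $\omega_i$.

For item 1, identify $2^k$ policies with $\{-1,1\}^k$. Give them payoff $1\{\sum_{i\le k}\pi_i\omega_i>0\}$, and give all other policies payoff zero. In $\mathsf P$, choose $\pi_i=y_i$. The variables $\pi_i\omega_i$ are independent signs with mean $\rho$, so the expected payoff tends to $\Phi(\sqrt c)$.

In $\mathsf G_\lambda$, the $\omega_i$ are independent under the posterior, and $\omega_i$ favors the sign of $A_i$. The payoff is increasing in each $\pi_i\omega_i$, so $\pi_i=\operatorname{sign}A_i$ is a Bayes rule. It satisfies
$$
E\pi_i\omega_i=2\Phi(\sqrt\lambda\rho)-1\sim\sqrt\lambda\,\rho\,E|\xi|.
$$
The Gaussian Bayes value therefore tends to $\Phi(\sqrt{\lambda c}\,E|\xi|)$.

For item 2, put probability $1/2$ on $v=0$ and probability $1/2$ on the random signs. Pay one for identifying which case holds. The real data have the same distribution in both cases, so the real value is $1/2$.

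The statistic $\sum_i(A_i^2/\lambda-1)/\sqrt{2n}$ converges to $N(0,1)$ in the first case and to $N(\lambda\sqrt{c/2},1)$ in the second. Thresholding at the midpoint yields limiting payoff $\Phi(\lambda\sqrt{c/8})$. ∎

*Proof of Corollary 1.* Let $\psi$ be the score and $\hat p$ the density at $\theta_0$. The scores are uniformly square integrable, as in Higbee (2026). Indeed, for a unit vector $e$, nonnegativity of densities forces the quadratic-mean remainder at $\theta_0\mp te$ to be at least $t|e'\psi|\sqrt{\hat p}/4$ on the event $\{\pm e'\psi>4/t\}$.

Let $\psi^L$ be the centered version of $\psi1\{|\psi|\le L\}$. Then $|\psi^L|\le2L$, and
$$
\epsilon_L^2=\sup_{z,x}E_0|\psi-\psi^L|^2\to0\quad\text{as }L\to\infty.
$$
For fixed $L$, Theorem 1 applies to the densities $\hat p(1+h_i'\psi^L/\sqrt n)$, with $2LB$ in place of $B$.

The Hellinger distance between these densities and the original ones is at most $C(\epsilon_L+o(1))/\sqrt n$, uniformly over units and treatments. Lower bounds on conditional Hellinger affinities multiply under any adaptive design. The laws of the two histories therefore differ by at most $C\epsilon_L+o(1)$ in total variation.

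For the Gaussian experiments, let $\tilde J$ be the covariance of the stacked vector $(\psi,\psi^L)$. By sufficiency, their observations are respectively equivalent to
$$
N\Big(\tilde J\tbinom{v_i}{0},\tilde J\Big)\quad\text{and}\quad
N\Big(\tilde J\tbinom{0}{v_i},\tilde J\Big),\qquad v_i=h_i/\sqrt n.
$$
The divergence is at most $B^2\epsilon_L^2/(2n)$ per unit. Thus $\limsup\overline{\mathcal D}\le C\epsilon_L$, with $C$ independent of $L$. Let $L\to\infty$. ∎

*Proof of Corollary 2.* The variables $|b|^2$ are uniformly integrable. So are the squared posterior means $|\hat b|^2$, over all designs in either experiment. The Bayes policy has norm at most $C|\hat b|$.

At an arbitrarily small cost, uniformly in $n$ and in the design, we may therefore restrict $c$ to a fixed finite subset of $\mathcal G$ and then truncate $b$. The loss is now bounded.

Next, generate the data using $h_i^B=h_i1\{|h_i|\le B\}$. Uniform differentiability in quadratic mean bounds the squared Hellinger distance from $\theta_0$ to $\theta_0+h/\sqrt n$ by $C|h|^2/n$. For large $|h|/\sqrt n$ this bound is automatic. In both experiments, the joint law of the parameter and the history thus changes in total variation by at most
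$$
C\Big(\frac1n\sum_iE\big[|h_i|^21\{|h_i|>B\}\big]\Big)^{1/2}.
$$
This is uniformly small for large $B$.

The data now depend on the parameter only through $h^B$, so we may replace the loss by its conditional expectation given $h^B$. Corollary 1 applies to the resulting bounded problem. Let $n\to\infty$, then $B\to\infty$, and finally remove the truncation and discretization. ∎
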